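# Learning a generic log-linear incompleteness mechanism from incomplete observations

Claude

*Autonomous unpublished manuscript*

## Abstract

When nothing is known about the population, or about the mechanism that makes observations incomplete, updating must take every completion into account, and no record of earlier incomplete cases helps. We ask how little has to be known before such a record determines the posterior. We consider finite spaces and independent, identically distributed cases. We assume that the mechanism is log-linear in given features of the observation, with coefficients that may depend on the unobserved value in any way. We show that a marriage condition of Hall–Rado type is necessary for almost every joint distribution to be determined, up to finitely many alternatives, by its observable part. The condition is also sufficient if it holds with a logarithmic margin and the features can interpolate on logarithmically many observations.

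For missing data we obtain uniqueness and a sharp threshold. Take $n$ attributes with $q$ values each, $q$ fixed and $n$ large, and let $\rho_q<1/2$ have entropy $\ln(1+1/q)$. If the missingness indicators interact up to order $\rho_qn-O(\log n)$, almost every joint distribution is determined. From order $\rho_qn+O(\log n)$ on, almost every joint distribution leaves the posterior over completions undetermined at all but an exponentially small fraction of the possible observations. We give an updating rule that starts as the conservative rule of de Cooman and Zaffalon and, below the threshold, approaches the true posterior with high probability for almost every joint distribution.

## 1 Introduction

We study how beliefs should be updated on an incomplete observation when the process that made it incomplete is largely unknown. Shafer [19] showed that the answer depends on this process, the *incompleteness mechanism*. Grünwald and Halpern [13] argued that the usual way round it, coarsening at random, is seldom justified. De Cooman and Zaffalon [6] therefore assumed nothing about how values come to be missing, and derived the *conservative updating rule*, which takes the worst case over all completions. They asked for intermediate states of knowledge that support stronger inferences. They also explained why the mechanism is hard to elicit: it belongs to the site where a system is used.

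A system installed at a site does, however, see a stream of incomplete cases. How little must be known about the mechanism for this stream to determine the rest?

Existing answers restrict the way in which missingness depends on the unobserved values. Zaffalon and Miranda [23] assume that part of the mechanism is ignorable. Sadinle and Reiter [18] forbid each indicator to depend on its own attribute, given everything else, and Xie, Xue and Wang [22] make a similar assumption given latent variables. Li et al. [15] allow this *self-censoring*, but forbid dependence on the other incomplete attributes. Nabi, Bhattacharya and Shpitser [16] prove that a missingness graph identifies every positive joint distribution exactly when it has neither self-censoring edges nor colluders. Tikka and Karvanen [20] recover categorical colluder models under rank conditions. Log-linear models of nonresponse go back to Fay [9] and Baker and Laird [2], and the main guidance on their identifiability has been to count parameters; see the discussion in [18].

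We keep a feature of the conservative model that this work gives up: the mechanism is specified *separately* for each complete value, with no link between different values. We restrict only the form of the distribution of the observation given that value. In a missing data problem, every indicator may then depend on every attribute, including its own.

In Section 3 we attach a number, the *load*, to any log-linear state of knowledge about any finite observation scheme. Load above one makes learning impossible. Under an interpolation condition, load below a constant divided by the logarithm of the number of observations determines almost every joint distribution up to finitely many alternatives. In Section 4 we give a formula for the load in missing data problems, and conditions for uniqueness. Section 5 derives sharp thresholds. With $n$ binary attributes, for instance, interactions among the indicators can be left free up to order about $0.14n$ and no further. Section 6 turns these results into an updating rule.

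Our positive results concern *almost every* joint distribution, as in the work of Allman, Matias and Rhodes [1] on latent classes. They do not conflict with [16], and the exceptions cannot be removed. The models have exponentially many parameters, and we make no claim of computational or sample efficiency.

## 2 Log-linear mechanisms

Let $X$ take values in a finite set $\mathcal X$ with $N$ elements, and let the observation $O$ take values in a finite set $\mathcal O$. As in [6], the value $x$ can produce the observations in a non-empty set $\Gamma(x)$. We write $\{o\}^*=\{x:o\in\Gamma(x)\}$, and assume this set non-empty.

We describe the population and the mechanism together by the numbers $u_x(o)=p(x)p(o|x)$, and call $u$ a *joint*. Functions on $\Gamma(x)$ are extended by zero to $\mathcal O$. An unlimited record of incomplete cases reveals the mass function
$$\Phi(u)=\sum_{x}u_x$$
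of $O$. The posterior probability of $x$ given $o$ is $u_x(o)/\Phi(u)(o)$, so learning all posteriors is the same as learning $u$.

In classification, an expert supplies the expectation $P_0(f|x)$ of each gamble $f$ on the class. If the observation is irrelevant to the class given $X$, the updated expectation is
$$P_u(f|o)=\frac{\sum_x u_x(o)P_0(f|x)}{\Phi(u)(o)}.\tag{1}$$
Its lower envelope over all joints is the conservative updating rule,
$$\underline R(f|o)=\min_{x\in\{o\}^*}P_0(f|x).\tag{2}$$
This rule does not use $p(x)$, and we too treat $p(x)$ as unknown.

A *log-linear state of knowledge* is a family $\mathcal V=(V_x)$, where $V_x$ is a linear space of real functions on $\Gamma(x)$. Each $V_x$ contains the constants and has a basis of integer-valued functions $g_{x,j}$. The joints allowed by $\mathcal V$ form the set
$$\mathcal E=\{u: u_x=e^{\theta_x}\text{ on }\Gamma(x),\ \theta_x\in V_x\text{ for all }x\},$$
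a manifold of dimension $d=\sum_x\dim V_x$. We leave joints unnormalised until Section 6. This is harmless, since $\Phi(u)$ determines the total mass. 'Almost every' refers to Lebesgue measure on $\theta$.

We call $\mathcal V$ *learnable* if, for almost every $u\in\mathcal E$, the only $u'$ in the closure $\overline{\mathcal E}$ with $\Phi(u')=\Phi(u)$ is $u$. We call it *finitely learnable* if, for almost every $u$, there are only finitely many such $u'$.

The first two derivatives of $\theta\mapsto\Phi(e^\theta)$ are
$$a\mapsto\sum_xu_xa_x,\qquad (a,b)\mapsto\sum_xu_xa_xb_x.\tag{3}$$
Let $\mathcal W=(W_x)$ be any family of spaces of functions on the sets $\Gamma(x)$. We say that $u$ *separates* $\mathcal W$ if the first map in (3) is injective on $\bigoplus_xW_x$.

We can write $u_x(o)=\prod_jz_{x,j}^{g_{x,j}(o)}$ with positive parameters $z_{x,j}$. The minors of the first map in (3) are then Laurent polynomials in $z$. Hence, *if separation holds for one choice of non-zero complex parameters, it holds for almost every $u\in\mathcal E$*.

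The set $\mathcal E$ is semialgebraic, and we use the following standard facts about such sets [3].

- Polynomial maps do not increase dimension, and locally injective ones preserve it.
- The set $\overline S\setminus S$ has smaller dimension than $S$.
- A set of dimension $d$ is locally a smooth $d$-manifold, outside a semialgebraic subset of smaller dimension.
- A semialgebraic subset of $\mathcal E$ is null exactly when its dimension is below $d$.
- A discrete semialgebraic set is finite.

## 3 A marriage condition

For $A\subseteq\mathcal O$, let $W_x[A]$ be the space of functions in $W_x$ that vanish outside $A$. The *load* of $\mathcal W$ is
$$\kappa(\mathcal W)=\max_{\emptyset\ne A\subseteq\mathcal O}\frac1{|A|}\sum_x\dim W_x[A].$$
It compares the number of parameters that affect only the observations in $A$ with the number of these observations. The inequality $\kappa\le1$ is a marriage condition of the kind introduced by Rado [17]. The choice $A=\mathcal O$ gives the usual count of parameters.

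Throughout, $k$ is the smallest positive even integer with $k\ge\ln|\mathcal O|$. We call $\mathcal V$ *regular* if, for each $x$, every function on at most $k$ points of $\Gamma(x)$ extends to a member of $V_x$.

**Theorem 1 (Marriage condition).** *Let $\mathcal V$ be a log-linear state of knowledge.*

*(i) If $\kappa(\mathcal V)>1$, then for almost every $u\in\mathcal E$ there is a continuum of $u'\in\mathcal E$ with $\Phi(u')=\Phi(u)$.*

*(ii) If $\mathcal V$ is regular and $\kappa(\mathcal V)<1/(64k)$, then $\mathcal V$ is finitely learnable.*

The proof of (ii) has two steps. We first reweight the observations so that none of them carries much of the derivative. We then give the parameters random complex phases, which makes the contributions of different values $x$ nearly orthogonal. The first step adapts an idea of Forster [11] and Cohen et al. [5].

**Lemma 1.** *Suppose that $\kappa(\mathcal W)<\varepsilon$. Then there are weights $w(o)>0$, and a basis of each $W_x$, with the following property. If $v_x(o)$ is $\sqrt{w(o)}$ times the vector of values of the basis of $W_x$ at $o$, then*
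$$\sum_ov_x(o)v_x(o)^T=I\ \text{ for all }x,\qquad\sum_x\|v_x(o)\|^2\le\varepsilon\ \text{ for all }o.$$

*Proof.* Start from any bases, with vectors of values $\phi_x(o)$. For $\tau\in[0,\infty)^{\mathcal O}$, put
$$G_x(\tau)=\sum_oe^{-\tau(o)}\phi_x(o)\phi_x(o)^T,\qquad F(\tau)=\sum_x\ln\det G_x(\tau)+\varepsilon\sum_o\tau(o).$$
Choose $B_x\subseteq\Gamma(x)$ greedily, in order of increasing $\tau$, so that the vectors $\phi_x(o)$, $o\in B_x$, form a basis. By the Cauchy–Binet formula,
$$\det G_x(\tau)\ge c\exp\Big(-\sum_{o\in B_x}\tau(o)\Big),$$
with $c>0$ independent of $\tau$ and $x$.

The number of $o\in B_x$ with $\tau(o)>y$ equals $\dim W_x[\{\tau>y\}]$. Summing over $x$ and integrating over $y\ge0$ gives
$$\sum_x\sum_{o\in B_x}\tau(o)\le\kappa(\mathcal W)\sum_o\tau(o).$$
Thus $F(\tau)\ge N\ln c+(\varepsilon-\kappa(\mathcal W))\sum_o\tau(o)$, and $F$ attains its minimum. There, every partial derivative is non-negative:
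$$\sum_xe^{-\tau(o)}\phi_x(o)^TG_x^{-1}\phi_x(o)\le\varepsilon .$$
Take $w=e^{-\tau}$ and $v_x(o)=\sqrt{w(o)}\,G_x^{-1/2}\phi_x(o)$. ∎

We use the following bound of Tropp [21, Lemmas 3.4 and 6.7]. Let $Y_o$ be independent, centred, Hermitian $m\times m$ matrices with $\|Y_o\|\le R$ and $\sum_o\mathbb EY_o^2\preceq\sigma^2I$. Then
$$\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_oY_o\Big)\le m\,e^{\lambda^2\sigma^2}\quad\text{whenever }|\lambda|R\le1.\tag{4}$$

**Lemma 2.** *If $\mathcal V$ is regular and $\kappa(\mathcal W)<1/(64k)$, then almost every $u\in\mathcal E$ separates $\mathcal W$.*

*Proof.* Apply Lemma 1 with $\varepsilon=1/(64k)$. Let $m=\sum_x\dim W_x$, so that $m\le|\mathcal O|\le e^k$. Draw the parameters $z_{x,j}$ independently and uniformly from the unit circle.

Let $b_o\in\mathbb C^m$ have blocks $u_x(o)v_x(o)$. Up to invertible changes of coordinates, the $b_o$ are the rows of the first map in (3). Put
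$$Y_o=b_ob_o^*-\bigoplus_xv_x(o)v_x(o)^T,\qquad Y=\sum_oY_o=\sum_ob_ob_o^*-I.$$
If $u$ does not separate $\mathcal W$, then $-1$ is an eigenvalue of $Y$, and $\operatorname{tr}Y^k\ge1$. So it suffices to prove that $\mathbb E\operatorname{tr}Y^k<1$.

This trace is a linear combination of monomials $\prod u_x(o)^{n_{x,o}}$ with integer exponents, each involving at most $k$ observations. Such a monomial has expectation one if $\sum_on_{x,o}g_{x,j}(o)=0$ for all $x$ and $j$, and zero otherwise. By regularity, the first case occurs only when all exponents vanish. The expectation is therefore unchanged if we make all the $u_x(o)$, $o\in\Gamma(x)$, independent and uniform on the circle.

After this change, the $Y_o$ are independent and centred. Each is a difference of two positive semidefinite matrices of norm at most $\varepsilon$, so $\|Y_o\|\le\varepsilon$. Moreover,
$$\sum_o\mathbb EY_o^2\preceq\sum_o\mathbb E(b_ob_o^*)^2\preceq\varepsilon\sum_o\mathbb Eb_ob_o^*=\varepsilon I.$$
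Since $k$ is even, $y^k\le k!\,(8k)^{-k}\cosh(8ky)\le8^{-k}\cosh(8ky)$ for all real $y$. Using (4) with $\lambda=\pm8k$, we find
$$\mathbb E\operatorname{tr}Y^k\le8^{-k}me^k\le(e^2/8)^k<1.\qquad∎$$

*Proof of Theorem 1.* (i) For some $A$, the derivative in (3) maps a space of dimension greater than $|A|$ into $\mathbb R^A$. So it has a kernel at every $u$. At almost every $u$ its rank is maximal, hence locally constant. The constant rank theorem then gives a fibre of positive dimension.

(ii) Let $\mathcal G$ be the set of $u\in\mathcal E$ that separate $\mathcal V$. By Lemma 2, the sets $\overline{\mathcal E}\setminus\mathcal G$ and $\Phi(\overline{\mathcal E}\setminus\mathcal G)$ have dimension below $d$. Since $\Phi$ is locally injective on $\mathcal G$, almost every $u$ has its image outside the latter set. The fibre of such a $u$ lies in $\mathcal G$, so it is discrete, and hence finite. ∎

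Regularity cannot simply be dropped. Let $N=2$ and $\Gamma(x)=\mathcal O=\{1,\dots,m\}^2$. Let $V_x$ consist of the sums of a function of the row and a function of the column. Then $\dim V_x[A]$ is one less than the number of components of the bipartite graph with edge set $\mathcal O\setminus A$. As the complete bipartite graph is $m$-edge-connected, the load is at most $4/m$. Yet $d=4m-2$, while $\Phi(\mathcal E)$ consists of matrices of rank at most two, which form a set of dimension $4m-4$.

## 4 Missing data

Now let $X=(A_1,\dots,A_n)$, where attribute $A_i$ has $q_i\ge2$ values and is either observed or missing. Each $\Gamma(x)$ is identified with the set of *patterns* $M\subseteq[n]$, where $M$ lists the missing attributes. An observation with pattern $M$ has $1/\omega(M)$ completions, where
$$\omega(M)=\prod_{i\in M}\frac1{q_i}.$$
We extend $\omega$ additively to families of patterns. The total weight is $Z=\prod_i(1+1/q_i)=|\mathcal O|/N$.

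A *structure* is a family $\Delta$ of subsets of $[n]$ that contains all singletons and is closed under taking subsets. Let $m_S(M)$ be one if $S\subseteq M$ and zero otherwise. Let $V_\Delta$ be the span of the $m_S$, $S\in\Delta$. We identify $\Delta$ with the state of knowledge in which every $V_x$ is $V_\Delta$. It says that
$$p(M|x)\propto\exp\sum_{S\in\Delta,\ S\subseteq M}\theta_{x,S},$$
where the coefficients are arbitrary functions of the whole profile $x$.

For a single case this knowledge is of no use. The allowed distributions $p(\cdot|x)$ approach every point mass, so their lower envelope is the vacuous model of [6]. The knowledge becomes useful only when the same mechanism produces many cases.

We call $i$ an *apex* of $\Delta$ if $S\cup\{i\}\in\Delta$ for all $S\in\Delta$. We call $\Delta$ *rich* if it contains all sets with at most $s=\lfloor\log_2k\rfloor$ elements. For bounded $q_i$, we have $s=\log_2n+O(1)$. Put $L=1+\sum_i(q_i+1)$.

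**Theorem 2 (Missing data).** *The load of a structure is*
$$\kappa(\Delta)=\max_{\mathcal U}\frac{|\Delta\cap\mathcal U|}{\omega(\mathcal U)},\tag{5}$$
*where $\mathcal U$ ranges over the non-empty up-sets, i.e., the families of patterns closed under taking supersets.*

*(i) If $\kappa(\Delta)>1$ or $\Delta$ has an apex, then almost every $u\in\mathcal E$ shares $\Phi(u)$ with another member of $\mathcal E$.*

*(ii) If $\Delta$ is rich, has no apex, and $64kL\,\kappa(\Delta)<1$, then it is learnable.*

*(iii) If $\Delta$ has no apex and $2kL^2|\Delta|\,\kappa(\Delta)<1$, then it is learnable.*

For rich structures and bounded $q_i$, the necessary and the sufficient conditions thus differ by a factor $O(n^2)$, while $Z$ is exponential in $n$.

We need three lemmas. The first uses the recursion for lexicographic leading monomials; see [10]. Write $\nu(M)=\sum_{i\in M}2^i$.

**Lemma 3.** *Let $\omega$ be defined by any numbers $q_i\ge1$. For every family $\mathcal A$ of patterns there is an up-set $\mathcal U$ with $\omega(\mathcal U)\le\omega(\mathcal A)$ and $\dim V_\Delta[\mathcal A]\le|\Delta\cap\mathcal U|$.*

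*Proof.* Expand a non-zero function in the basis of all the $m_S$. Its *leading set* is the $S$ with largest $\nu(S)$ among those with a non-zero coefficient. A space has as many distinct leading sets as its dimension. So it suffices to find an up-set $\mathcal U(\mathcal A)$, of weight at most $\omega(\mathcal A)$, that contains the leading set of every non-zero function vanishing outside $\mathcal A$.

For $n=0$, take $\mathcal U(\mathcal A)=\mathcal A$. Otherwise, let $\mathcal A_0$ and $\mathcal A_1$ be the sections of $\mathcal A$ at $n\notin M$ and $n\in M$, and put
$$\mathcal U(\mathcal A)=\mathcal U(\mathcal A_0\cap\mathcal A_1)\cup\{S\cup\{n\}:S\in\mathcal U(\mathcal A_0\cup\mathcal A_1)\}.$$
By induction, this is increasing in $\mathcal A$ and is an up-set. Its weight is at most
$$\omega(\mathcal A_0\cap\mathcal A_1)+\omega(\mathcal A_0\cup\mathcal A_1)/q_n\le\omega(\mathcal A_0)+\omega(\mathcal A_1)/q_n=\omega(\mathcal A).$$
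Let $a$ vanish outside $\mathcal A$, and write $a=a_0+m_{\{n\}}(a_1-a_0)$ in terms of its sections. If $a_0=a_1$, then $a_0$ vanishes outside $\mathcal A_0\cap\mathcal A_1$. If not, the leading set of $a$ is that of $a_1-a_0$ with $n$ added, and $a_1-a_0$ vanishes outside $\mathcal A_0\cup\mathcal A_1$. In both cases the induction hypothesis applies. ∎

Formula (5) follows. Given $A\subseteq\mathcal O$, let $\mathcal A_x$ be the family of patterns of $A\cap\Gamma(x)$. Then $\sum_x\omega(\mathcal A_x)=|A|$, and Lemma 3 shows that the load is at most the right-hand side of (5). Conversely, let $A$ consist of the $N\omega(\mathcal U)$ observations with pattern in an up-set $\mathcal U$. Then each $V_x[A]$ contains the $m_S$ with $S\in\Delta\cap\mathcal U$.

Lemma 3 and (5) also show that the support of any non-zero member of $V_\Delta$ has weight at least $1/\kappa(\Delta)$.

The next lemma replaces Lemma 2 when $\Delta$ is not rich. It combines a degeneration in the style of Draisma [8] with the scheduling argument of Dietz and Sleator [7].

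**Lemma 4.** *Let $\Delta$ and $\Delta'$ be structures with $|\Delta'|\,\kappa(\Delta')(1+\ln N)<1$. Then almost every joint allowed by $\Delta$ separates $\Delta'$.*

*Proof.* Put $D=|\Delta'|$. We treat the profiles one at a time, and each reserves $D$ observations. The *burden* of $x$ is the weight of the patterns of the reserved observations in $\Gamma(x)$. Each reservation adds one to the total burden. At step $j$ we treat an untreated profile $x_j$ of largest burden.

To bound its burden, let $\alpha_i$ be the mean burden of $x_{i+1},\dots,x_j$ after step $i$. Leaving out $x_i$, which had the largest burden, does not increase the mean. Hence $\alpha_i\le\alpha_{i-1}+D/(j-i)$, and $\alpha_0=0$. So the burden of $x_j$ is at most $D(1+\ln N)<1/\kappa(\Delta')$.

No non-zero member of $V_{\Delta'}$ is therefore supported on the reserved part of $\Gamma(x_j)$. The unreserved part thus contains a *basis*, i.e., a set of $D$ observations on which $V_{\Delta'}$ restricts bijectively. We reserve the basis $B_j$ with the largest total $\nu$. It is unique, because $\nu$ is injective.

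Now take $u_{x_j}(M)=y_j^{\nu(M)}$, which every structure allows. Consider the minor of the first map in (3) with rows $B_1\cup\dots\cup B_N$. Its Laplace expansion has one non-zero monomial in $y$ for each partition of these rows into bases $B'_j\subseteq\Gamma(x_j)$. At the first $j$ with $B'_j\ne B_j$, the exponent of $y_j$ is smaller than that given by $B_j$. So the monomial of $(B_1,\dots,B_N)$ does not cancel, and the minor is a non-zero polynomial. ∎

To pass from finitely many alternatives to one, we use the second derivative. The link between identifiability and tangency comes from the theory of weakly defective varieties [4]. Let $\Delta^+$ consist of $\Delta$ and all sets $S\cup\{i\}$ with $S\in\Delta$ and $i\in[n]$.

**Lemma 5.** *Suppose that each $\Gamma(x)$ is identified with the subsets of $[n]$, in such a way that the observation corresponding to $\emptyset$ lies in no other $\Gamma(x')$. Let $\Delta$ have no apex. If almost every joint allowed by $\Delta$ separates $\Delta^+$, then $\Delta$ is learnable.*

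*Proof.* Write $V=V_\Delta$. We first show that *a function $a$ with $aV\subseteq V$ is constant*.

Let $F$ be a maximal member of $\Delta$. For $R\subseteq F$, the indicator $e_R$ of $\{M:M\cap F=R\}$ belongs to $V$, and has coefficient $\pm1$ on $m_F$. We have $ae_R=a_Re_R$, where $a_R$ is a function of $M\setminus F$. If $a_R$ involved some $m_S$ with $S\neq\emptyset$, then $ae_R$ would involve $m_{F\cup S}$, against the maximality of $F$. So $a$ depends only on $M\cap F$. This holds for every maximal $F$, and these sets have empty intersection because there is no apex. Hence $a$ is constant.

Let $\mathcal G$ be the set of $u\in\mathcal E$ that separate $\Delta^+$, and let $\mathcal J=\Phi(\overline{\mathcal E})$. As in the proof of Theorem 1, almost every $u$ has two properties:

- its whole fibre lies in $\mathcal G$;
- $\mathcal J$ is a smooth $d$-manifold near $Q=\Phi(u)$.

Fix such a $u$, and let $u'$ be in its fibre. The map $\theta\mapsto\Phi(e^\theta)$ is a local parametrisation of $\mathcal J$ at $Q$, both near $\ln u$ and near $\ln u'$. The two parametrisations have the same tangent space $T$. They also give the same second fundamental form, which is the second derivative modulo $T$, regarded as a bilinear map on $T$. Let $K\subseteq T$ be the null space of this form.

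We compute $K$ using $u$. By (3), if $\sum_xu_xa_x\in K$, then $u_xa_xb\in T$ for every $x$ and every $b\in V$. We claim that $a_xm_S\in V$ for all $S\in\Delta$, and argue by induction on $|S|$. The case $S=\emptyset$ is clear. If $i\in S$, then $a_xm_S=(a_xm_{S\setminus\{i\}})m_{\{i\}}$ lies in $V_{\Delta^+}$. Also
$$u_xa_xm_S=\sum_{x'}u_{x'}c_{x'}$$
for some $c_{x'}\in V$. Since $u$ separates $\Delta^+$, we get $a_xm_S=c_x\in V$, which proves the claim. So every $a_x$ is constant, and $K$ lies in the span of the $u_x$.

We now use $u'$. Taking $a$ in (3) to be one in block $x$ and zero elsewhere shows that $u'_x\in K$. Hence $u'_x=\sum_{x'}\beta_{x'}u_{x'}$ for some real $\beta_{x'}$. Evaluate this at the observation that only $x'$ can produce. For $x'\ne x$ we get $\beta_{x'}=0$. For $x'=x$, both $u'_x$ and $u_x$ equal $Q$ there, so $\beta_x=1$. Thus $u'=u$. ∎

*Proof of Theorem 2.* (i) The first case is Theorem 1(i). Suppose that $i$ is an apex, and take profiles $x$ and $x'$ that differ only in attribute $i$. Exchange $u_x(M)$ and $u_{x'}(M)$ for all $M\ni i$. This preserves $\Phi(u)$. It also preserves membership of $\mathcal E$, because $m_{\{i\}}V_\Delta\subseteq V_\Delta$. For almost every $u$ it gives a different joint.

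For the other two parts we bound the load of $\Delta^+$. If $\mathcal U$ is an up-set, so is $\mathcal U_i=\{M:M\cup\{i\}\in\mathcal U\}$, and $\omega(\mathcal U_i)\le(q_i+1)\omega(\mathcal U)$. Moreover,
$$|\Delta^+\cap\mathcal U|\le|\Delta\cap\mathcal U|+\sum_i|\Delta\cap\mathcal U_i|.$$
So $\kappa(\Delta^+)\le L\kappa(\Delta)$. Clearly also $|\Delta^+|\le L|\Delta|$.

(ii) A rich structure is regular. To see this, take at most $k<2^{s+1}$ distinct patterns. Repeatedly split them on a coordinate where they differ, and keep the smaller part. After at most $s$ steps a single pattern remains. The indicator of these steps lies in $V_\Delta$, equals one at that pattern, and vanishes at the others. Removing the pattern and repeating gives a triangular system, which proves regularity. Now apply Lemma 2 with $\mathcal W=\Delta^+$, and then Lemma 5.

(iii) Since $1+\ln N\le2k$, we can apply Lemma 4 with $\Delta'=\Delta^+$, and then Lemma 5. ∎

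The words 'almost every' are needed. Suppose that the mechanism does not depend on $x$ at all. Multiply $u_x$ by $1+\eta(x)m_{\{1\}}$, where $\eta$ is small and the sum of $p(x)\eta(x)$ over the first attribute vanishes for all values of the others. This changes the joint, but not $\Phi(u)$. Learning is possible because a typical mechanism is *not* ignorable: the pattern of missing entries carries information about their values.

## 5 How much interaction can be allowed

Let every attribute have $q$ values, so that $Z=(1+1/q)^n$. Let $\Delta_r$ consist of all sets with at most $r$ elements. It leaves free all interactions of order at most $r$ among the missingness indicators. Write $H(\rho)=-\rho\ln\rho-(1-\rho)\ln(1-\rho)$, and define $\rho_q\in(0,1/2)$ by
$$H(\rho_q)=\ln(1+1/q).$$
For binary attributes, $\rho_2\approx0.1403$.

**Theorem 3 (Sharp threshold).** *For each $q\ge2$ there is a constant $C$ such that the following holds for all large $n$.*

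*(i) If $1\le r\le\rho_qn-C\ln n$, then $\Delta_r$ is learnable.*

*(ii) Suppose that $\min\{r,j,n-j\}\ge\rho_qn+C\ln n$. Then for almost every joint allowed by $\Delta_r$, every observation $o$ with $j$ missing values and every $x\in\{o\}^*$, the posterior probability of $x$ given $o$ is not determined by $\Phi(u)$. This remains true if the mass function of $X$ is known as well.*

*Proof.* (i) Put $D=|\Delta_r|$. By the entropy bound and the concavity of $H$,
$$D\le e^{nH(r/n)}\le Z\,n^{-CH'(\rho_q)}.$$
Let $S$ be uniform on $\Delta_r$, and let $M$ have distribution $\omega/Z$. For $j\le r$,
$$\Pr(|M|\le j)\le\frac1Z\sum_{i\le j}\binom ni\le\Pr(|S|\le j).$$
So the sizes can be coupled with $|S|\le|M|$. Taking both sets to be initial segments of one random permutation gives $S\subseteq M$. Hence $|\Delta_r\cap\mathcal U|/D\le\omega(\mathcal U)/Z$ for every up-set, and $\kappa(\Delta_r)=D/Z$.

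There is no apex, and both $k$ and $L$ are $O(n)$. If $r\ge s$, Theorem 2(ii) applies as soon as $CH'(\rho_q)>2$. If $r<s$, then $D=e^{O(\log^2n)}$, and Theorem 2(iii) applies.

(ii) Put $h=\min\{r,j,n-j\}$, so that $h\le n/2$. For $C$ and $n$ large,
$$\binom nh\ge\frac{e^{nH(h/n)}}{n+1}>Z+1.$$
Gottlieb [12] proved that the inclusion matrix of $h$-sets in $j$-sets has rank $\binom nh$ when $h\le j\le n-h$. So the functionals $a\mapsto a_x(M)$, with $x\in\mathcal X$ and $|M|=j$, span a space of dimension greater than $N(Z+1)=|\mathcal O|+N$.

Let $J$ be the derivative of the map that sends $\theta$ to $\Phi(u)$ and the $N$ total masses of the $u_x$. It has $|\mathcal O|+N$ rows. At almost every $u$, the matrix $J$ has its maximal rank, and so does each matrix obtained by appending one of the above functionals. By the dimension count, one of these functionals raises the maximal rank. Permuting attributes and values acts transitively on the pairs $(x,M)$ with $|M|=j$, and preserves maximal ranks. So each of the functionals raises the rank.

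Near such a $u$, the fibre of the map is a manifold with tangent space $\ker J$. The functional $a\mapsto a_x(M)$ is the derivative of $\ln u_x(M)$, and does not vanish on this space. Hence $u_x(M)$ varies along the fibre, while $\Phi(u)$ and the mass function of $X$ stay fixed. ∎

The number of missing values in a uniformly chosen element of $\mathcal O$ is binomial with mean $n/(q+1)$. Since $H(1/(q+1))>\ln(1+1/q)$, we have $\rho_q<1/(q+1)$. Part (ii) therefore covers all but an exponentially small fraction of the observations. Across a window of $O(\log n)$ orders, we pass from learning every posterior over completions to learning almost none.

In Theorem 3, counting parameters predicts the threshold. The next result shows that it need not. Let $\gamma_q=\ln(1+1/q)/\ln(q+1)$.

**Corollary 1 (Groups of attributes).** *Fix $q$ and $c$. Let $\Delta$ consist of $\Delta_s$ and all subsets of at most $n^c$ given groups of attributes, the largest of which has size $g$. Assume that $\Delta$ has no apex. There is a constant $C$ such that, for large $n$, $\Delta$ is learnable if $g\le\gamma_qn-C\ln n$, and is not learnable if $g>\gamma_qn$.*

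*Proof.* Let $G$ be a group and $\mathcal U$ an up-set. For each $S\subseteq G$ in $\mathcal U$, all patterns with $M\cap G=S$ lie in $\mathcal U$. They have total weight at least $Z/(q+1)^{|G|}$. By (5), and the computation of $\kappa(\Delta_s)$ above,
$$\frac{(q+1)^g}{Z}\le\kappa(\Delta)\le\frac{|\Delta_s|+n^c(q+1)^g}{Z}.$$
For the lower bound, take $\mathcal U$ to be the supersets of a largest group. Since $Z=(q+1)^{\gamma_qn}$, Theorem 2 gives the result. ∎

For binary attributes, $\gamma_2\approx0.369$. A count of parameters would suggest that groups of size up to $0.585n$ are affordable.

The method also covers general set-valued observations, as in Shafer's problem. Let $\mathcal O$ consist of all non-empty subsets of $\mathcal X$, and let $\Gamma(x)$ consist of those that contain $x$. We identify $o\in\Gamma(x)$ with the pattern $o\setminus\{x\}$, a subset of $n=N-1$ elements.

**Corollary 2 (Set-valued observations).** *In this setting, for large $N$, the state of knowledge $\Delta_r$ is learnable if $s\le r\le N/2-2\sqrt{N\ln N}$, and is not learnable if $r\ge N/2$.*

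*Proof.* If $r\ge N/2$, then $d\ge N2^{N-2}>|\mathcal O|$, and Theorem 1(i) applies.

For the positive part, Kleitman's inequality [14] states that $|\Delta\cap\mathcal U|\le|\Delta||\mathcal U|/2^n$ for a down-set $\Delta$ and an up-set $\mathcal U$. Together with Lemma 3 for $q_i=1$, it bounds the load of $\Delta_{r+1}$ by $N|\Delta_{r+1}|/2^n$. By Hoeffding's inequality this is at most $N^{-6}$ for large $N$, whereas $k=O(N)$. Since $r\ge s$, the family $\Delta_r$ is regular, as in the proof of Theorem 2. Lemmas 2 and 5 finish the proof. ∎

## 6 Updating with a record of incomplete cases

Let $\mathcal M_0$ be the compact set of joints in $\overline{\mathcal E}$ with total mass one. Suppose that we have seen $t$ independent observations from $\Phi(u^0)$, for some unknown $u^0\in\mathcal M_0$. We see neither their completions nor their classes. Let $\hat Q_t$ be their empirical mass function. Fix $\delta\in(0,1)$, and put
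$$\varepsilon_t=\sqrt{\frac{\ln(2|\mathcal O|t(t+1)/\delta)}{2t}},\qquad\mathcal M_t=\{u\in\mathcal M_0:\|\Phi(u)-\hat Q_t\|_\infty\le\varepsilon_t\}.$$
We update by
$$\underline R_t(f|o)=\inf\{P_u(f|o):u\in\mathcal M_t,\ \Phi(u)(o)>0\},\tag{6}$$
and fall back on (2) if this set is empty.

**Theorem 4.** *For any log-linear state of knowledge, $\underline R_0=\underline R$, and $\underline R_t\ge\underline R$ for all $t$. For every $u^0\in\mathcal M_0$ there is an event of probability at least $1-\delta$ on which*
$$\underline R_t(f|o)\le P_{u^0}(f|o)$$
*for all $t$, all $f$, and all $o$ of positive probability.*

*Under the conditions of Theorem 2(ii) or (iii), and in particular those of Theorem 3(i), almost every $u^0$ has a constant $c(u^0)$ such that, on the same event and for all $t\ge1$, $f$ and $o$,*
$$P_{u^0}(f|o)-\underline R_t(f|o)\le c(u^0)\,\varepsilon_t\max|f|.$$

*Proof.* Each value (1) is an average of the numbers $P_0(f|x)$, $x\in\{o\}^*$, so $\underline R_t\ge\underline R$. Since $V_x$ contains the constants, $\mathcal M_0$ contains a joint that is concentrated on any chosen $x$ and positive on $\Gamma(x)$. Hence $\underline R_0=\underline R$.

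By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $u^0\in\mathcal M_t$ for all $t$. This gives the first displayed inequality.

For the second, let $u^0\in\mathcal E$ be alone in its fibre, and let the derivative in (3) be injective at $u^0$. Almost every $u^0$ has both properties. Then, for some $c'$,
$$\|u-u^0\|_1\le c'\|\Phi(u)-\Phi(u^0)\|_\infty\quad\text{for all }u\in\mathcal M_0.$$
Near $u^0$ this follows from the injectivity of the derivative, and elsewhere from compactness. On our event, the right-hand side is at most $2c'\varepsilon_t$ for $u\in\mathcal M_t$. Finally, (1) gives
$$|P_u(f|o)-P_{u^0}(f|o)|\le\frac{2\|u-u^0\|_1\max|f|}{\Phi(u^0)(o)}.\qquad∎$$

Rule (6) does not have to assume that $u^0$ is typical. At an exceptional joint it stays valid, and may simply remain imprecise. Under total ignorance, when $V_x$ contains all functions on $\Gamma(x)$, the posterior at any observation can be chosen freely without changing $\Phi(u)$. Then (6) coincides with (2) for every $t$.

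## 7 Conclusions

We have shown that a record of incomplete cases can determine the posterior even when missingness depends on the unobserved values in an unrestricted way. For regular log-linear states of knowledge, a marriage condition decides, up to a logarithmic factor, whether almost every joint is determined up to finitely many alternatives. For missing data, the same condition yields uniqueness and locates the largest affordable order of interaction to within $O(\log n)$. Below that order, and for almost every joint, the conservative updating rule is the starting point of a process that converges to precise updating.

Several questions remain. We do not know whether the logarithmic margin in Theorem 1 is needed, or whether the factor $|\Delta|$ in Theorem 2(iii) can be removed. We have not bounded the constant in Theorem 4, which depends on the joint and may be very large. It would be particularly useful to find compactly described mechanisms for which rule (6) can be computed, and becomes informative, with resources polynomial in the number of attributes.

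## References

[1] E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics*, 37:3099–3132, 2009.

[2] S. G. Baker and N. M. Laird. Regression analysis for categorical variables with outcome subject to nonignorable nonresponse. *Journal of the American Statistical Association*, 83:62–69, 1988.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] L. Chiantini and C. Ciliberto. Weakly defective varieties. *Transactions of the American Mathematical Society*, 354:151–178, 2002.

[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *Innovations in Theoretical Computer Science*, 2015.

[6] G. de Cooman and M. Zaffalon. Updating with incomplete observations. In *Uncertainty in Artificial Intelligence*, 2003. arXiv:1408.1488.

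[7] P. F. Dietz and D. D. Sleator. Two algorithms for maintaining order in a list. In *ACM Symposium on Theory of Computing*, 1987.

[8] J. Draisma. A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra*, 212:349–363, 2008.

[9] R. E. Fay. Causal models for patterns of nonresponse. *Journal of the American Statistical Association*, 81:354–365, 1986.

[10] B. Felszeghy, B. Ráth, and L. Rónyai. The lex game and some applications. *Journal of Symbolic Computation*, 41:663–681, 2006.

[11] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65:612–625, 2002.

[12] D. H. Gottlieb. A certain class of incidence matrices. *Proceedings of the American Mathematical Society*, 17:1233–1237, 1966.

[13] P. Grünwald and J. Halpern. Updating probabilities. *Journal of Artificial Intelligence Research*, 19:243–278, 2003.

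[14] D. J. Kleitman. Families of non-disjoint subsets. *Journal of Combinatorial Theory*, 1:153–155, 1966.

[15] Y. Li, W. Miao, I. Shpitser, and E. J. Tchetgen Tchetgen. A self-censoring model for multivariate nonignorable nonmonotone missing data. arXiv:2207.08535, 2022.

[16] R. Nabi, R. Bhattacharya, and I. Shpitser. Full law identification in graphical models of missing data: completeness results. In *International Conference on Machine Learning*, 2020.

[17] R. Rado. A theorem on independence relations. *The Quarterly Journal of Mathematics*, 13:83–89, 1942.

[18] M. Sadinle and J. P. Reiter. Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika*, 104:207–220, 2017.

[19] G. Shafer. Conditional probability. *International Statistical Review*, 53:261–277, 1985.

[20] S. Tikka and J. Karvanen. Full law identification under missing data with categorical variables. arXiv:2402.05633, 2024.

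[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[22] H. Xie, F. Xue, and X. Wang. Identifiable deep latent variable models for MNAR data. arXiv:2603.24771, 2026.

[23] M. Zaffalon and E. Miranda. Conservative inference rule for uncertain reasoning under incompleteness. *Journal of Artificial Intelligence Research*, 34:757–821, 2009.
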